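# ORDERED OPTIMA OF CONSTRAINED PARTITIONING PROBLEMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Burkard and Yao showed that partitioning problems with matroid constraints have ordered optimal solutions when the objective is the total deviation of the elements from best centres of their parts, measured by a super-additive interval function. We prove this by one extremal choice, for any number of parts and any nonempty family of feasible partitions. For bases of a complementary class of matroids we also recover their Greedy-like algorithm. Two further statements of their paper, which our proof does not need, are refuted and proved in corrected form.

*Keywords.* Ordered partitions, matroids, Monge inequality, Greedy algorithm.

## 1. Introduction

An optimal partition of a set of numbers can often be chosen to respect their order, see Hwang [6] and Hwang, Sun and Yao [8]. Burkard and Yao [3] carried this over to problems with matroid constraints. Let $E=\{e_1,\dots,e_n\}$ have real costs $c(e_1)\le\dots\le c(e_n)$. For a partition $P=(S_1,\dots,S_k)$ of $E$ into nonempty parts put

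$$F(P)=\sum_{i=1}^k f(S_i),\qquad f(S)=\min_u\sum_{z\in S}g(c(z),u). \tag{1}$$

As in [3], the minimum is assumed to be attained. We call a minimizer $u$ a *centre* of $S$.

The main theorem of [3] says that, if $g$ is a super-additive interval function, then $F$ has an ordered minimizer among the partitions into bases of a complementary class of matroids. It is Proposition 3.2 there for $k=2$, and is stated for all $k$ after Proposition 4.1. The proof checks an exchange inequality in six cases, makes an exchange and recomputes both centres. Six more cases show that the centres move apart, so that the step can be repeated. A separate reduction to pairs of parts then leads from $2$ to $k$. We know of no other proof for the constrained problem.

Our observation is that the centres never have to be recomputed. If those of one optimal partition are held fixed, then every best assignment of the elements to them is again optimal, and a tie-breaking rule selects an ordered one. This removes both the analysis of moving centres and the reduction to pairs. Only the exchange inequality remains, and it needs two cases.

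The ingredients are known. The inequality is (9) of [3]. It is a Monge condition, whose use in exchange arguments is due to Hoffman [5] and is surveyed, with its bottleneck form, by Burkard, Klinz and Rudolf [2]. Assigning points to fixed centres is the basic step of Lloyd's method [9] and of size-constrained versions such as [1]. Hwang, Rothblum and Yao [7] use monotone statistics to pass from local to global order properties of partitions. Our contribution is to combine these ideas so that most of the argument in [3] can be dropped.

Section 2 contains the definitions and Section 3 the proof. Section 4 derives the algorithm. Corollary 3.4 and Proposition 4.1 of [3] turn out to be false as printed, and we give counterexamples and corrected versions at the ends of these two sections.

## 2. Ordered and sorted partitions

We fix a nonempty family of partitions $(S_1,\dots,S_k)$ of $E$, called *feasible*. A feasible partition minimizing $F$ is *optimal*. The family is arbitrary unless stated otherwise. The two families studied in [3] are the following.

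**Definition 2.1** (*matroid constraints*). Let $M_1,\dots,M_k$ be matroids on $E$. In a *constrained $k$-partition* each $S_i$ is independent in $M_i$. The matroids form a *complementary class* if their ranks sum to $n$ and removing pairwise disjoint bases of any $k-1$ of them from $E$ always leaves a basis of the remaining one. In a *constrained $k$-shape partition* each $S_i$ is a basis of $M_i$, where the matroids form a complementary class.

We write $e_q<e_p$ if $q<p$.

**Definition 2.2** (*ordered and sorted partitions*). Let $P$ be feasible and $i\ne j$. An *$(i,j)$-exchange* is an interchange of some $x\in S_i$ with a smaller $y\in S_j$ which gives a feasible partition again. We call $P$ *ordered* if no pair $i,j$ admits both an $(i,j)$-exchange and a $(j,i)$-exchange. We call $P$ *sorted* if it admits no $(i,j)$-exchange with $i<j$.

For both families of Definition 2.1 this meaning of "ordered" agrees with [3, Definitions 2.8 and 2.9]. Every sorted partition is ordered. By *renumbering* we mean applying one permutation to the positions $1,\dots,k$ in all feasible partitions, and to the matroids if there are any. This affects neither the value (1) nor the property of being ordered.

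To break ties, let $w(S)=\sum_{e_p\in S}p$ and

$$\Phi(P)=\sum_{i=1}^k i\,w(S_i). \tag{2}$$

For $i<j$, an $(i,j)$-exchange of $e_p\in S_i$ with $e_q\in S_j$ raises $\Phi$ by $(j-i)(p-q)>0$.

## 3. Existence of ordered optimal partitions

A symmetric real function $g(x,y)$ is an *interval function* if its value does not decrease when the interval between $x$ and $y$ is enlarged. It is *super-additive* if moreover

$$g(s,x)+g(y,t)\le g(s,t)+g(x,y)\qquad\text{for all } x,y\in[s,t]. \tag{3}$$

**Lemma 3.1.** *If $g$ is a super-additive interval function, $a\le b$ and $u\le v$, then*

$$g(a,u)+g(b,v)\le g(a,v)+g(b,u). \tag{4}$$

**Proof.** The pairs $(a,b)$ and $(u,v)$ play symmetric roles, so assume $a\le u$. If $b\le v$, then $u,b\in[a,v]$ and (4) is an instance of (3). If $b>v$, then $[a,u]\subseteq[a,v]$ and $[v,b]\subseteq[u,b]$, so (4) holds term by term. □

The next proposition contains the main theorem of [3].

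**Proposition 3.2.** *Let $F$ be given by* (1), *with a super-additive interval function $g$. For every $k$ and every nonempty family of feasible partitions, some optimal partition is sorted after a suitable renumbering. In particular, some optimal partition is ordered.*

**Proof.** Take an optimal partition $P^*$ and centres $u_1,\dots,u_k$ of its parts. Renumber so that $u_1\le\dots\le u_k$. With these numbers fixed, define for every feasible $P=(S_1,\dots,S_k)$

$$G(P)=\sum_{i=1}^k\sum_{z\in S_i}g(c(z),u_i).$$

Among the feasible partitions minimizing $G$, choose $P$ with $\Phi(P)$ largest. It is optimal, because

$$F(P)\le G(P)\le G(P^*)=F(P^*).$$

Suppose $P$ admits an $(i,j)$-exchange of $x\in S_i$ with $y\in S_j$, where $i<j$. Since $c(y)\le c(x)$ and $u_i\le u_j$, Lemma 3.1 gives

$$g(c(y),u_i)+g(c(x),u_j)\le g(c(y),u_j)+g(c(x),u_i).$$

So the exchange does not raise $G$. But it raises $\Phi$, contrary to the choice of $P$. Hence $P$ is sorted. □

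The proof of the main theorem is now complete. We turn to the two applications discussed in [3].

**Corollary 3.3.** *If all parts of all feasible partitions have the same size, then some ordered partition minimizes the sum of the variances of the parts.*

**Proof.** For the interval function $g(x,y)=(x-y)^2$, the right side of (3) exceeds the left by $2(t-x)(y-s)\ge0$. Moreover, $f(S)$ is $|S|$ times the variance of the costs in $S$. □

The second application concerns balancing. Following Martello et al. [10], we measure a set by its *range*, the difference between its largest and smallest costs.

**Corollary 3.4.** *The conclusion of Proposition 3.2 also holds when $F(P)$ is the largest range of a part.*

**Proof.** With $g(x,y)=2|x-y|$, the range of $S$ is $\min_u\max_{z\in S}g(c(z),u)$. Inequality (4) remains true with maxima in place of sums. Indeed, in the first case of its proof both terms on the left are at most $g(a,v)$, and the second case is unchanged. Now repeat the proof of Proposition 3.2 with $G(P)=\max_i\max_{z\in S_i}g(c(z),u_i)$. □

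Corollary 3.4 of [3] measures each part instead by its largest deviation from its *mean*. That version is false.

**Example 3.5.** Split the costs $0,1,5,9,10$ into parts of sizes $1$ and $4$. The singleton has deviation $0$. In an ordered partition it is $\{0\}$ or $\{10\}$, and the other part has largest deviation $21/4$ from its mean. The singleton $\{5\}$ gives the smaller value $5$.

## 4. The Greedy algorithm for k-shape partitions

In this section the feasible partitions are the constrained $k$-shape partitions of a complementary class $M_1,\dots,M_k$, and we still assume that one exists. The *Greedy algorithm for $M_i$ on $R\subseteq E$* scans $R$ in increasing order and accepts an element whenever the accepted set stays independent in $M_i$. The following is the usual circuit argument for this algorithm.

**Lemma 4.1.** *Let $P$ be feasible. Let $R$ be the union of $S_i$ and some other parts $S_j$ for which $P$ admits no $(i,j)$-exchange. Then the Greedy algorithm for $M_i$ on $R$ returns $S_i$.*

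**Proof.** Let $y$ lie in one of these parts $S_j$, and let $C$ be the circuit of $M_i$ in $S_i\cup\{y\}$. For $x\in C\setminus\{y\}$, interchanging $x$ and $y$ turns $S_i$ into another basis of $M_i$. By complementarity it also turns $S_j$ into a basis of $M_j$. As there is no $(i,j)$-exchange, $x<y$. Thus every $y\in R\setminus S_i$ forms a circuit with a set of smaller elements of $S_i$. By induction along the scan, exactly the elements of $S_i$ are accepted. □

The algorithm of [3] can be written as follows.

*Step 1.* Put $R:=E$.

*Step 2.* For $i=1,\dots,k-1$, let $S_i$ be the output of the Greedy algorithm for $M_i$ on $R$, and delete $S_i$ from $R$.

*Step 3.* Put $S_k:=R$.

**Proposition 4.2.** *For every numbering of the complementary class there is exactly one sorted partition, and the algorithm returns it. For the objectives of Proposition 3.2 and Corollary 3.4, at least one of the $k!$ numberings therefore gives an optimal partition. If the matroids are all equal, one run suffices.*

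**Proof.** A feasible partition maximizing $\Phi$ is sorted. In any sorted partition, Lemma 4.1 applies to $R=S_i\cup\dots\cup S_k$. By induction on $i$, its parts are those found by the algorithm. The other assertions follow from Section 3, since renumbering equal matroids changes nothing. □

If all ranks equal $r$, one run makes at most $r(k+\dots+2)=r(k-1)(k+2)/2$ independence tests. This is the bound (18) of [3].

Finally we examine the reduction to pairs, which we have avoided. A *2-restriction* asks for a best pair of disjoint bases of two of the matroids within a given subset of $E$. Proposition 4.1 of [3] allows an arbitrary set function $f$ and a symmetric function of $f(S_1),\dots,f(S_k)$ which does not increase when two parts are replaced by a pair that is no worse. It asserts that an ordered optimal partition exists whenever every feasible 2-restriction has an ordered optimal solution. This fails even for sums.

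**Example 4.3.** Let $E$ be the disjoint union of a three-element set $H$ and three pairs $A_i=\{a_i,b_i\}$ with $a_i<b_i$, where indices are taken modulo $3$. A basis of $M_i$ consists of one element from each of $H$, $A_i$ and $A_{i-1}$. Disjoint bases of $M_i$ and $M_{i+1}$ use up $A_i$ and leave one element in each of $H$, $A_{i+1}$ and $A_{i+2}$. So the class is complementary. Put $f(S)=0$ if $S\setminus H=\{a_i,b_{i-1}\}$ for some $i$, put $f(S)=1$ otherwise, and let $F(P)=\sum_i f(S_i)$.

Disjoint bases of $M_i$ and $M_{i+1}$ remain bases under exactly two interchanges, one within $H$ and one within $A_i$. They are ordered precisely when the same basis holds the smaller element in both. The interchange within $H$ can always bring this about, and it changes neither the values of $f$ nor the union of the bases. Hence every feasible 2-restriction has an ordered optimal solution.

The optimal partitions, however, are given by $S_i=\{a_i,b_{i-1},h_i\}$ with $H=\{h_1,h_2,h_3\}$. Such a partition is ordered only if $h_1<h_2<h_3<h_1$, which is impossible.

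The argument in [3] takes for granted that the matroid with the smaller number receives the smaller set. Once this is made a hypothesis, in the following form, the function $\Phi$ gives a short proof.

**Proposition 4.4.** *Let $F$ be any real function on the constrained $k$-shape partitions. Suppose that for every feasible $P$ and all $i<j$, the set $S_i\cup S_j$ can be redistributed between positions $i$ and $j$ to give a feasible $P'$ with $F(P')\le F(P)$ and no $(i,j)$-exchange. Then the sorted partition is optimal.*

**Proof.** Choose an optimal $P$ with $\Phi(P)$ largest, and suppose it admits an $(i,j)$-exchange with $i<j$. The corresponding $P'$ is optimal too. By Lemma 4.1, $S_i'$ is the output of the Greedy algorithm for $M_i$ on $S_i\cup S_j$. In any matroid, the Greedy algorithm scanning by increasing weight finds a basis of minimum weight [4]. So $S_i'$ minimizes $w$ among the bases of $M_i$ in $S_i\cup S_j$, whereas the exchange shows that $S_i$ does not. Therefore

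$$\Phi(P')-\Phi(P)=(j-i)\bigl(w(S_i)-w(S_i')\bigr)>0,$$

a contradiction. □

If all matroids are equal and $F$ is symmetric, an ordered pair of bases may be placed in positions $i$ and $j$ either way round. One of the two placements admits no $(i,j)$-exchange. Thus Proposition 4.1 of [3] does hold for equal matroids.

## 5. Conclusion

For the objective (1) with a super-additive interval function, an ordered optimum is obtained from the Monge inequality and one extremal choice, whatever the constraints. Matroids are needed only to compute it. For a complementary class, one circuit argument identifies the sorted partition with the Greedy one.

Example 4.3 leaves the question of which complementary classes permit the reduction to pairs without the extra hypothesis of Proposition 4.4. The matroids in that example have loops, and we have not decided the loopless case.
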